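# Design and analysis of an exact differentiator for unknown convex noise models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A causal differentiator is presented for signals whose $n$th derivative has a known Lipschitz constant. It is exact without noise and uses no information about the noise. For every closed, convex, symmetric and shift-invariant noise model, its ultimate worst-case error in the $n$th derivative is at most twice that of the best exact differentiator designed for that model. It is also at most four times that of any causal differentiator. The factor two cannot be lowered. For the derivative of order $n+1-m$, the best factor is finite and grows exponentially with $m$. For the $n$th derivative, a convex program matches the error bound of every linear differentiator within a factor of six, provided the data window is long enough. A frequency analysis of the first-order case shows that the error depends only logarithmically on the amplitude of high-frequency noise.

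**Keywords:** exact differentiator, noise adaptation, worst-case accuracy, frequency analysis.

## 1. Introduction

Velocities used in feedback must often be computed in real time from noisy positions. A bound on some derivative of the signal usually follows from the physics of the plant. The noise is seldom known so well. It may be small and irregular, or large and periodic, or concentrated at high frequencies, and each case calls for a different design.

Linear differentiators, such as high-gain observers [2] and algebraic differentiators [3], can be shaped to the noise. If the noise ranges over a known convex symmetric set, a linear estimate is even optimal [4]. However, the filter has to be redesigned when the noise changes, and it cannot be both robust and exact [5].

The sliding mode differentiators of [5, 6] are robust and exact, and their tuning does not involve the noise. The filtering differentiators of [7] also reject large noises with small iterated integrals. Their error bounds use the amplitudes of the noise and of a fixed number of its integrals, but no further structure.

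In [8], a linear differentiator and a sliding mode differentiator are combined by a switching law. Wang and Lin [1] pointed out that its thresholds are hard to choose under noise. To obtain the advantages of both designs, they added linear correction terms to continuous nonlinear ones. Their error bound depends on the noise only through its amplitude. It therefore leaves open how much of the noise rejection of linear filters can be combined with exactness.

The sharpest optimality results also concern amplitude bounds. Seeber and Haimovich constructed exact differentiators that are optimal for all noise amplitudes at once, for the first order in [9] and for every order in [10]. A first-order version with Lipschitz output is given in [11]. For amplitude-bounded noise alone, these designs have better constants than the one below.

Adaptive filters in statistics [12–15] treat the reverse situation, where the noise is white and the signal structure is unknown. Two ideas are borrowed from that literature. One is the pairwise comparison of candidate estimates [12]. The other is the comparison of two filters through their product [13, 14].

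In this paper, a single exact differentiator is shown to compete with all linear differentiators on each noise realization (Theorem 1). As a consequence, it is optimal within a constant factor for all closed, convex, symmetric, shift-invariant noise models simultaneously (Theorem 2). For the highest derivative, and so for ordinary first-order differentiation, the best possible factor relative to exact differentiators is exactly two (Theorem 3). In that case a convex selection rule is also given (Theorem 4), and the output can be made Lipschitz continuous. These designs operate on a window of past data and are not finite-dimensional differential equations.

A frequency analysis then gives explicit first-order bounds for mixtures of bounded, periodic and high-frequency noises (Theorem 5).

## 2. Preliminaries

Fix $L>0$ and integers $1\le i\le n$, and put $m=n+1-i$. First-order differentiation is the case $n=i=m=1$. Let $\mathcal F_L$ be the set of $C^n$ functions, on the interval at hand, whose $n$th derivative is $L$-Lipschitz. The measured signal is
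$$v(t)=v_0(t)+\delta(t),\qquad t\ge0,$$
where $v_0\in\mathcal F_L$ and the noise $\delta$ is locally integrable.

We write $D$ for the distributional derivative and $\iota=\sqrt{-1}$. The essential supremum of $|f|$ on $I$ is $\|f\|_I$. It is infinite if $f$ is not a bounded function there. A finite measure $k$ on $[0,T]$, with total variation $\|k\|$, is identified with the operator $(kf)(t)=\int f(t-s)\,k(ds)$. These operators commute with each other and with $D$. The moving average $B_h$ over the last $h$ time units satisfies
$$\|B_h\|=1,\qquad \|DB_h\|=2/h,\qquad B_h=1-Dk_h,\quad \|k_h\|=h/2. \tag{1}$$

**Definition 1:** A *differentiator* $\mathcal D$ is any rule that assigns to $v|_{(0,t)}$ an estimate $y(t)$ of $v_0^{(i)}(t)$. A *linear differentiator with memory $T$* is an operator
$$K=GD^i,\qquad G=1-D^mk, \tag{2}$$
where $k$ is a finite measure on $[0,T]$.

Since $Kv-v_0^{(i)}=-kv_0^{(n+1)}+K\delta$, the error of $K$ is at most $L\|k\|+|K\delta|$. Every convolution with a finite measure $\kappa$ on $[0,T]$ that gives the $i$th derivative of all polynomials of degree at most $n$ has the form (2). Indeed, Taylor's formula gives (2) with the density $k(s)=\frac{(-1)^n}{n!}\int_s^T(s'-s)^n\,\kappa(ds')$.

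**Definition 2:** A *noise model* $\mathcal N$ is a family of nonempty, closed, convex, symmetric sets $\mathcal N_t\subset L^1(0,t)$, $t>0$, with the following shift invariance. If $\delta\in\mathcal N_t$ and $0\le s<s+T\le t$, then $\delta(s+\cdot)|_{(0,T)}\in\mathcal N_T$.

Examples are amplitude bounds, $L^p$ bounds on sliding windows, bounds on iterated integrals, noises of a given period, and bounded noises with spectrum in a given closed set. Closures of sums of noise models are again noise models.

**Definition 3:** The *ultimate worst-case error* is
$$E(\mathcal D,\mathcal N)=\sup_{R>0}\ \limsup_{t\to\infty}\ \sup_{v_0,\delta}|y(t)-v_0^{(i)}(t)|.$$
The inner supremum is over $\delta\in\mathcal N_t$ and over $v_0\in\mathcal F_L$ with $|v_0^{(j)}(0)|\le R$ for $0\le j\le n$. We call $\mathcal D$ *exact* if $E(\mathcal D,\{0\})=0$. The infimum of $E(\mathcal D,\mathcal N)$ over exact differentiators is denoted by $E^*(\mathcal N)$.

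The following classical inequalities will be used.

**Lemma 1 [16–18]:**

(a) (V. Markov) A polynomial $P$ of degree less than $2m$ satisfies $\|P^{(m)}\|_I\le(4em/h)^m\|P\|_I$ on any interval $I$ of length $h$.

(b) (Bernstein) If a bounded function $F$ has spectrum in $[-\Omega,\Omega]$, then $\|F^{(l)}\|_{\mathbb R}\le\Omega^l\|F\|_{\mathbb R}$.

(c) (Bohr–Favard) If a bounded function $F$ has no spectrum in $(-\Omega,\Omega)$, it has a unique bounded $l$-fold primitive with the same property. This primitive is bounded by $\frac\pi2\Omega^{-l}\|F\|_{\mathbb R}$.

Part (a) follows from the usual bound $(2/h)^m(2m)^{2m}/(2m-1)!!$ and from $(2m-1)!!\ge(2m/e)^m$.

Put $c_1=2$ and $c_m=30^m$ for $m\ge2$. Define the increasing convex function
$$\Phi_T(r)=c_m\,r\max\{1,r/r_T\},\qquad r_T=L(T/m)^m. \tag{3}$$

**Lemma 2:** Let $w$ be continuous on $[t-T,t]$. Suppose that on $(t-T,t)$
$$w=p+D^mq,\qquad |w^{(m)}|\le2L,\qquad |p|\le2r,\qquad |q|\le r^2/(2L).$$
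Then $|w(t)|\le2\Phi_T(r)$.

**Proof:** We may assume $r>0$. Let $\lambda=\max\{1,r/r_T\}$ and $h=m(r/(\lambda L))^{1/m}$, so that $h\le T$. For $m=1$, averaging over $(t-h,t)$ gives
$$|w(t)|\le Lh+2r+\frac{r^2}{Lh}\le4\lambda r.$$

For $m\ge2$, let $Q$ be the sum of $q$ and the $m$-fold integral of $p$ starting at $t$. Then $Q^{(m)}=w$. Let $P$ be the Taylor polynomial of $Q$ at $t$ of degree $2m-1$. Using $l^l/l!\le e^{l-1}$, we get on $(t-h,t)$
$$|P|\le\frac{r^2}{2L}+\frac{2rh^m}{m!}+\frac{2Lh^{2m}}{(2m)!}\le\frac{r^2}{L}\Big(\frac12+4e^{m-1}\Big)\le\frac{2e^mr^2}{L}.$$
Lemma 1(a) gives $|w(t)|=|P^{(m)}(t)|\le2(4e^2)^m\lambda r$, and $4e^2<30$. ∎

## 3. Problem statement

### A. Differentiation with a known noise model

For a noise model $\mathcal N$, let
$$\mu_t=\sup\{g^{(i)}(t):g\in\mathcal F_{2L}\cap\mathcal N_t\},\qquad \mu=\lim_{t\to\infty}\mu_t .$$
The limit exists in $[0,\infty]$, because shift invariance makes $\mu_t$ nonincreasing. The next lemma adapts the duality of optimal recovery [4] and the lower bound arguments of [5, 9].

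**Lemma 3:**

(a) If $r>\mu$, there is a linear differentiator with finite memory $T$ such that
$$2L\|k\|+\|K\delta\|_{(T,t)}\le r\qquad\text{for all }t>T,\ \delta\in\mathcal N_t.$$

(b) $E^*(\mathcal N)=\mu$, and $E(\mathcal D,\mathcal N)\ge\mu/2$ for every differentiator $\mathcal D$.

**Proof:** Let $V_t$ be the space of polynomials $P$ of degree at most $n$ with $\mathbb RP\subset\mathcal N_t$. Closedness and convexity give $\mathcal N_t+V_t=\mathcal N_t$. The spaces $V_t$ decrease, so they equal a fixed space $V$ for $t\ge T_0$.

Suppose that some $P\in V$ has $P^{(i)}\not\equiv0$. Then $\mu=\infty$. Moreover, every signal $cP$ is compatible with the zero input, so $E(\mathcal D,\mathcal N)=\infty$ for all $\mathcal D$. We may therefore assume that $P^{(i)}=0$ for all $P\in V$.

Fix a complement $W$ of $V$ among the polynomials of degree at most $n$. Call $g\in\mathcal F_{2L}$ *reduced* if its Taylor polynomial $P_g$ of degree $n$ at $0$ lies in $W$. Subtracting an element of $V$ makes $g$ reduced without changing $g^{(i)}$ or the distance from $g$ to $\mathcal N_t$.

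For $T\ge T_0$, the reduced functions within $L^1$ distance one of $\mathcal N_T$ have uniformly bounded $P_g$. Otherwise, a sequence $g/\|P_g\|$ would converge to a nonzero element of $W$ whose multiples all lie in $\mathcal N_T$. This is impossible. By the Arzelà–Ascoli theorem, these functions form a relatively compact set in $C^n[0,T]$.

(a) Choose $T\ge T_0$ with $\mu_T<r$, and consider the convex set
$$\{(g+\delta,\ g^{(i)}(T)):g\in\mathcal F_{2L},\ \delta\in\mathcal N_T\}\subset L^1(0,T)\times\mathbb R.$$
If $(0,r)$ were in its closure, compactness would give $g\in\mathcal F_{2L}\cap\mathcal N_T$ with $g^{(i)}(T)=r>\mu_T$. Hence $(0,r)$ can be strictly separated from the set. The set contains the origin, so the coefficient of the last coordinate is positive. We obtain $\kappa\in L^\infty(0,T)$ with
$$\sup_{g\in\mathcal F_{2L}}\big[g^{(i)}(T)-(\kappa g)(T)\big]+\sup_{\delta\in\mathcal N_T}|(\kappa\delta)(T)|<r.$$
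The first supremum is finite, so $\kappa$ is exact on polynomials of degree at most $n$. Thus $\kappa$ has the form (2), and the first supremum equals $2L\|k\|$. Shift invariance gives (a).

(b) For $t\ge T_0$, the supremum $\mu_t$ may be taken over reduced $g$. Their initial data are bounded independently of $t$. The signals $\pm g/2$ with the noises $\mp g/2$ both give the zero input, so $E(\mathcal D,\mathcal N)\ge\mu/2$. The noise-free signal $g/2$ gives the same input as the signal $-g/2$ with the noise $g$. Hence $E(\mathcal D,\mathcal N)\ge\mu$ if $\mathcal D$ is exact.

Conversely, take $K$ from (a). For $t>T$, output $v^{(i)}(t)$ if $v\in\mathcal F_L$ on $[0,t]$, and $(Kv)(t)$ otherwise. This differentiator is exact. Its error is at most $\mu_t<r$ in the first case and at most $r$ in the second. ∎

### B. Differentiation with an unknown noise model

The filter in Lemma 3 depends on $\mathcal N$, and it may have any shape and any length. Let $\Gamma_{n,i}$ be the infimum of the constants $C$ for which a single differentiator satisfies
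$$E(\mathcal D,\mathcal N)\le C\,E^*(\mathcal N)\qquad\text{for every noise model }\mathcal N. \tag{4}$$
Such a differentiator is exact, since $\{0\}$ is a noise model. The problem is to decide whether $\Gamma_{n,i}$ is finite and, if so, how large it is.

## 4. Noise-adaptive exact differentiator

### A. Accuracy of the differentiator

For $t\ge3T$, the cost of a noise is defined as
$$\rho_T(\delta,t)=\inf_K\big\{2L\|k\|+\|K\delta\|_{(t-2T,t)}\big\}, \tag{5}$$
where $K$ ranges over all linear differentiators with memory $T$. The cost is finite, because $K$ may have a bounded kernel. The proposed differentiator is
$$y(t)=\sup_{f\in\mathcal F_L}\Big[f^{(i)}(t)-\Phi_T\big(\rho_T(v-f,t)\big)\Big]. \tag{6}$$
Each candidate signal $f$ is thus penalized by the cost of the noise that it implies. Only the data on $(t-3T,t)$ are used. The choice $T=t/3$ gives a differentiator $\mathcal U$ whose only tuning parameter is $L$.

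**Theorem 1:** For every $v_0\in\mathcal F_L$, every locally integrable $\delta$ and every $t\ge3T$, the output (6) satisfies
$$|y(t)-v_0^{(i)}(t)|\le\Phi_T(\rho_T(\delta,t)). \tag{7}$$
In particular, $\mathcal U$ has zero error for all $t>0$ when $\delta=0$. If $i=n$ and $\rho_T(\delta,t)\le LT$, then
$$|y(t)-v_0^{(n)}(t)|\le4L\|k\|+2\|K\delta\|_{(t-2T,t)} \tag{8}$$
for every linear differentiator $K$ with memory $T$.

**Proof:** Let $f\in\mathcal F_L$, and put
$$\delta_1=\delta,\qquad\delta_2=v-f,\qquad w=(f-v_0)^{(i)}=D^i(\delta_1-\delta_2).$$
Then $|w^{(m)}|\le2L$. Take any two linear differentiators $K_1,K_2$ with memory $T$ for which the numbers
$$r_j=2L\|k_j\|+\|e_j\|_{(t-2T,t)},\qquad e_j=K_j\delta_j,$$
are finite. Since $G_1$ and $G_2$ commute, on $(t-T,t)$ we have
$$G_1G_2w=G_2e_1-G_1e_2 .$$
Substituting $G_j=1-D^mk_j$ gives $w=p+D^mq$, where
$$p=(k_1+k_2)w^{(m)}+e_1-e_2,\qquad q=k_1e_2-k_2e_1-k_1k_2w^{(m)}.$$
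Therefore
$$|p|\le r_1+r_2,\qquad 2L|q|\le r_1r_2\le\Big(\frac{r_1+r_2}2\Big)^2 .$$
Lemma 2 and the convexity of $\Phi_T$ give $|w(t)|\le\Phi_T(r_1)+\Phi_T(r_2)$. Taking infima over $K_1$ and $K_2$, we obtain
$$|f^{(i)}(t)-v_0^{(i)}(t)|\le\Phi_T(\rho_T(\delta,t))+\Phi_T(\rho_T(v-f,t)).$$
Hence $y(t)\le v_0^{(i)}(t)+\Phi_T(\rho_T(\delta,t))$. The choice $f=v_0$ in (6) gives the other half of (7). For $\delta=0$, the choice $k=0$ shows that the cost is zero. Inequality (8) follows from $c_1=2$. ∎

**Remark 1:** For bounded noise, the comparison extends to stable high-gain differentiators. They have the form (2) with a kernel $k$ on $[0,\infty)$ that decays exponentially together with its derivatives. Cutting $k$ off smoothly near a large time changes $K\delta$ by an exponentially small amount. Hence $\mathcal U$ satisfies
$$\limsup_{t\to\infty}|y-v_0^{(i)}|\le c_m\Big(2L\|k\|+\limsup_{t\to\infty}|K\delta|\Big)$$
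for all stabilizing gains at once.

### B. Robustness analysis for arbitrary noise models

**Theorem 2:** For every noise model $\mathcal N$ in the sense of Definition 2, and every differentiator $\mathcal D$,
$$E(\mathcal U,\mathcal N)\le c_mE^*(\mathcal N)\le2c_mE(\mathcal D,\mathcal N). \tag{9}$$
For $i=n$, the two constants are $2$ and $4$.

**Proof:** We may assume $\mu<\infty$. Let $r>\mu$, and take $K$ and $T$ from Lemma 3(a). For $t\ge3T$, every $\delta\in\mathcal N_t$ has $\rho_{t/3}(\delta,t)\le r$. For large $t$ we also have $r\le r_{t/3}$. Theorem 1 then bounds the error by $c_mr$, uniformly in $v_0$ and $\delta$. Let $r$ decrease to $\mu$ and apply Lemma 3(b). ∎

**Remark 2:** Convexity cannot be dropped. Let $n=1$. The model $\{B_h^2\delta=0\}$ admits the error $2Lh$, by means of $K=DB_h^2$. So does the nonconvex class of noises supported on an $h$-periodic train of intervals of length $h/3$ with unknown phase. Indeed, two signals compatible with the same input then agree on a subinterval of $(t-h,t)$.

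Now let $\xi$ be $h$-periodic with mean one and supported on such a train. The input $ct\,\xi(t)$ is the zero signal plus a noise of the second kind. It is also the signal $ct$ plus the noise $ct(\xi(t)-1)$, which $B_h^2$ annihilates. Since $c$ is arbitrary, every differentiator has infinite worst-case error on one of the two classes.

### C. Sharpness of the constant

**Theorem 3:** For every $n\ge1$,
$$\Gamma_{n,n}=2.$$
For $m=n+1-i\ge2$,
$$\frac{2^m}{480\sqrt{2m+3}}-\frac12\le\Gamma_{n,i}\le30^m.$$

The upper bounds are contained in Theorem 2. For the lower bounds, we scale all amplitudes so that $2L=1$. Two noise models will be used. The first calls for differentiation without delay, and the second for a filter with a long delay.

**Lemma 4:** Let $b_0,b_1,\dots$ be smooth functions on $\mathbb R$, each bounded together with all its derivatives, with $b_j=D^mb_{j+1}$ and $\|b_j\|_{\mathbb R}\to0$. Suppose that there are continuous functions $w_j$ with
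$$|w_j^{(m)}|\le1,\qquad|w_j-b_j|\le1, \tag{10}$$
on $\mathbb R$ for $j\ge1$ and on $(-\infty,0]$ for $j=0$. Then $\Gamma_{n,i}\ge w_0(0)/2$.

**Proof:** Fix $\epsilon>0$ and $J\ge1$ with $\|b_J\|_{\mathbb R}\le\epsilon$. Let $\chi_0$ be smooth and supported in $(-\frac12,\frac12)$, with $0\le\chi_0\le1$ and $\chi_0(0)=1$. Put
$$\chi(s)=\chi_0(s/S),\qquad\beta_j=D^{m(J-j)}(\chi b_J),\quad0\le j\le J.$$
As $S\to\infty$, $\beta_j-\chi b_j$ tends to zero uniformly. The intermediate derivatives of $w_j$ are bounded, because $w_j$ and $w_j^{(m)}$ are. For large $S$, both $|(\chi w_j)^{(m)}|$ and $|\chi w_j-\beta_j|$ are therefore at most $1+\epsilon$. For $s\le0$, define
$$b(s)=\frac1{1+\epsilon}\sum_{j=0}^J\beta_j(s+jS),\qquad w(s)=\frac1{1+\epsilon}\sum_{j=0}^J(\chi w_j)(s+jS).$$
Terms with different $j$ have disjoint supports, and $\beta_j^{(m)}=\beta_{j-1}$ for $j\ge1$. Hence
$$|w^{(m)}|\le1,\qquad|w-b|\le1,\qquad|b(s)-b^{(m)}(s-S)|\le|\beta_J(s+JS)|\le\epsilon .$$

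Consider the noise models
$$\mathcal N^1_t=\{\delta:\|D^i\delta\|_{(0,t)}\le1\},\qquad\mathcal N^2_t=\{\delta:\|D^i\delta-D^{n+1}\delta(\cdot-S)\|_{(S,t)}\le\epsilon\},$$
where the second constraint is void for $t\le S$. The definition of $\mu$ and Lemma 3 give $E^*(\mathcal N^1)\le1$ and $E^*(\mathcal N^2)\le1+\epsilon$.

For any $t>(J+1)S$, let $g$ and $\delta$ be the $i$-fold integrals of $w(\cdot-t)$ and $b(\cdot-t)$ on $[0,t]$, starting at $0$. The signals $\pm g/2$ lie in $\mathcal F_L$ and have zero initial data. Moreover, $\delta-g\in\mathcal N_t^1$, $\delta\in\mathcal N_t^2$, and
$$g/2+(\delta-g)=-g/2+\delta .$$
Thus every differentiator satisfies
$$E(\mathcal D,\mathcal N^1)+E(\mathcal D,\mathcal N^2)\ge w(0)=\frac{w_0(0)}{1+\epsilon}.$$
Under (4), the left side is at most $C(2+\epsilon)$. Let $\epsilon\to0$. ∎

**Proof of Theorem 3 for $m=1$:** We construct a sequence satisfying (10), with the endpoint at $x=3$ instead of $0$, and with $w_0(3)=4$. It will be smoothed at the end.

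*Step 1: A periodic function.* Let $\sigma$ have period $\Lambda=25/4$, with
$$\sigma(x)=\begin{cases}-x-4,&-13/4\le x<-9/4,\\-7/4,&-9/4\le x<-7/4,\\x+\frac5{32}\mathbf 1_{[-1,0)}(x),&-7/4\le x<2,\\4-x,&2\le x<3.\end{cases}$$
Direct integration over one period gives $\int\sigma=0$ and $\int\sigma^2<10$. Let $u$ be the $\Lambda$-periodic piecewise linear function with nodes
$$(-\tfrac{13}4,\tfrac18),\quad(-\tfrac94,-\tfrac78),\quad(-\tfrac74,-\tfrac78),\quad(2,\tfrac98),\quad(3,\tfrac18).$$
It is 1-Lipschitz. It satisfies $|\sigma-u|\le7/8$ everywhere and $|x-u(x)|\le7/8$ on $[-7/4,2]$.

*Step 2: A correction without low frequencies.* Define
$$\varphi(3-s+3l)=(-1)^l\,\frac{2s(1-s)}{s-3l},\qquad0<s\le1,\quad l\in\mathbb Z,$$
and put $\varphi=0$ elsewhere. This function has the following properties:

- $\varphi(x)=2(x-2)$ on $[2,3)$, and $|\varphi|\le1/4$ outside $[2,3)$.
- $-5/32\le\varphi\le0$ on $[-1,0)$, because $64s^2-59s+15>0$.
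- $|\varphi|\le1/12$ on $(-\infty,-3)$, and $\varphi=0$ on $[-3,-1)\cup[0,2)$.
- $\varphi\ge0$ on $[3,\Lambda)$.

Let $\psi(s)=\sin(\pi s/3)/(\pi s/3)$. Let $\eta$ be 3-periodic, with $\eta(-s)=2(1-s)/\psi(s)$ for $0<s\le1$ and $\eta=0$ on the rest of the period. Then $\varphi(\cdot+3)=\psi\eta$.

The function $(1/\psi(s)-1)/s^2$ increases on $(0,1]$, since its power series has positive coefficients. Its value at $1$ is below $1/4$, so $1/\psi(s)\le1+s^2/4$ there. Therefore
$$a:=\int_0^1\eta(-s)\,ds\le\frac{25}{24},\qquad\int_0^1s\,\eta(-s)\,ds\le\frac{43}{120}.$$
Write $\Delta_x$ for the unit mass at $x$, and put $\varphi_0=\varphi-a\Delta_3$. Since $\psi$ vanishes at the nonzero multiples of $3$,
$$\varphi_0(\cdot+3)=\psi\cdot\Big(\eta-a\sum_l\Delta_{3l}\Big).$$
The Fourier transform of $\psi$ equals $3$ on $|\omega|<\pi/3$ and zero outside. Expanding the periodic factor in a Fourier series, we get on $|\omega-2\pi l/3|<\pi/3$
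$$|\hat\varphi_0(\omega)|=\Big|\int_0^1\eta(-s)\big(e^{2\pi\iota ls/3}-1\big)ds\Big|\le\min\{0.76|l|,\ 2.1\}. \tag{11}$$
In particular, $\hat\varphi_0$ vanishes for $|\omega|<\pi/3$.

For $j\ge1$, let $\varphi_j$ have the Fourier transform $\hat\varphi_0/(\iota\omega)^j$. Let $\sigma_j$ be the periodic $j$-fold primitive of $\sigma$ with mean zero. Set
$$b_0=\sigma+\varphi_0,\qquad b_j=\sigma_j+\varphi_j .$$
The function $\varphi_1$ lies in $L^2$ and is Lipschitz on each side of a single jump. Hence $b_1$ is bounded.

*Step 3: Condition (10) for $j=0$.* Steps 1 and 2 give
$$b_0(x)\ge x\ \ (x<3),\qquad b_0(x)=x\ \ (0\le x<3),\qquad|b_0-u|\le1\ \ (x<2).$$
Thus $w_0(x)=\max\{u(x),x+1\}$ satisfies (10) on $(-\infty,3)$, and $w_0(3)=4$.

For $j\ge1$, it suffices to prove
$$|b_j(x+d)-b_j(x)|\le d+2\qquad(x\in\mathbb R,\ d\ge0), \tag{12}$$
because $w_j(x)=\inf_{x'}[b_j(x')+1+|x-x'|]$ then satisfies (10).

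*Step 4: Inequality (12) for $j=1$.* We must show that the measures $b_0-1$ and $-b_0-1$ give mass at most $2$ to every bounded interval. Divide the line into the alternating blocks
$$H_l=[0,3)+l\Lambda,\qquad H_l'=[3,\Lambda)+l\Lambda .$$
On $H_l$ we have $\sigma\ge0$ and $\int(\sigma-1)_+=1$. On $H_l'$ we have $\sigma\le5/32$, $\int\sigma=-7/2$ and $\int(-\sigma-1)_+=15/16$.

The positive part of $b_0-1$ has mass $2$ on $H_0$, and at most $1+3/4$ on every other $H_l$. On each $H_l'$, this measure is nonpositive with total mass below $-2$.

The positive part of $-b_0-1$ has mass at most $15/16+25/24<2$ on $H_0'$, and at most $15/16+13/16$ on every other $H_l'$. On each $H_l$, this measure is nonpositive with total mass below $-2$.

An interval that meets $N\ge1$ blocks of one kind contains $N-1$ entire blocks of the other kind. Its mass is therefore at most $2N-2(N-1)=2$ in both cases.

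*Step 5: Inequality (12) for $j\ge2$.* Since $\pi/3>1$, inequality (11) gives
$$\|\varphi_j\|_{\mathbb R}\le\frac1{2\pi}\int\frac{|\hat\varphi_0|}{\omega^2}\,d\omega\le\frac3{\pi^2}\Big(0.76\cdot\frac23+1.52\cdot\frac2{15}+2.1\cdot\frac15\Big)<\frac38. \tag{13}$$
The fundamental frequency of $\sigma$ is $\nu=8\pi/25>1$. By Parseval's identity, the amplitudes $A_l$ of its harmonics satisfy $\sum A_l^2<20/\Lambda<1.8^2$. Put $z=\nu d/2$. The Cauchy–Schwarz inequality and $\sum_{l\ge2}l^{-4}<1/12$ give
$$|\sigma_j(x+d)-\sigma_j(x)|\le\sum_{l\ge1}\frac{2A_l|\sin lz|}{(l\nu)^j}\le\frac2\nu\cdot1.8\sqrt{\sin^2z+\tfrac1{12}} .$$
We claim that
$$1.8\sqrt{\sin^2z+\tfrac1{12}}\le z+\tfrac58\qquad(z\ge0).$$
Replace $|\sin z|$ by its upper bound $\min\{z,\ 0.6z+0.25,\ 1\}$. The left side becomes convex on each linear piece and constant on the last. It is therefore enough to check $z=0,\ 5/8,\ 5/4$. The values there are below $0.52$, $1.24$ and $1.874$, which proves the claim.

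Consequently $|\sigma_j(x+d)-\sigma_j(x)|\le d+5/4$. Together with (13), this gives (12). Since $\nu>1$ and $\pi/3>1$, the same Fourier expansions show that $\|b_j\|_{\mathbb R}\to0$.

*Step 6: Smoothing.* Convolve all $b_j$ and $w_j$ with a smooth probability density supported in $(0,\epsilon)$, and move the point $3$ to the origin. The hypotheses of Lemma 4 now hold with $w_0(0)\ge4-\epsilon$. Hence $\Gamma_{n,n}\ge2$. ∎

**Proof of Theorem 3 for $m\ge2$:** We use a test function from the Landau–Kolmogorov problem on the half-line (cf. [19]),
$$f(s)=\cos\sqrt{-\lambda s}=\sum_{l\ge0}\frac{(\lambda s)^l}{(2l)!},\qquad s\le0,\qquad\lambda^{2m}=\frac{(4m)!}{(2m)!}.$$
For $l\ge1$, comparison of power series shows that $f^{(l)}(s)/f^{(l)}(0)$ is the average of $\cos(\xi\sqrt{-\lambda s})$ over $\xi\in[0,1]$ with weight $(1-\xi^2)^{l-1}$. Therefore $|f^{(l)}(s)|\le f^{(l)}(0)=\lambda^ll!/(2l)!$. In particular,
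$$|f^{(2m)}|\le1,\qquad f^{(m)}(0)^2=\binom{4m}{2m}\Big/\binom{2m}m\ge4^{m-1}.$$
Extend $f$ smoothly to $\mathbb R$ so that $|f|\le2$ and $f=0$ on $[1,\infty)$.

Let $\Pi$ be the Fourier multiplier that equals one for $|\omega|\le1+1/m$, vanishes for $|\omega|\ge1+2/m$, and is linear in between. Its kernel is a product of two sinc functions. By the Cauchy–Schwarz inequality and Parseval's identity, the $L^1$ norm of this kernel is at most $N=\sqrt{2m+3}$. Lemma 1(b) gives $\|D^l\Pi f\|_{\mathbb R}\le2e^4N$ for $l\le2m$.

Put $b_1=(f-\Pi f)/(120N)$ and $b_0=D^mb_1$. For $j\ge2$, let $b_j$ be the $m(j-1)$-fold primitive of $b_1$ given by Lemma 1(c). Then $\|b_j\|_{\mathbb R}\le1$ for $j\ge1$, and $\|b_j\|_{\mathbb R}\to0$. Thus (10) holds with $w_j=0$ for $j\ge1$.

It also holds with $w_0=b_0$, because $1+2e^4N\le120N$. Finally, $w_0(0)\ge2^{m-1}/(120N)-1$, and Lemma 4 completes the proof. ∎

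### D. A convex selection rule and a chattering-free output

Let $i=n$. Formula (6) optimizes over a signal and a filter jointly. At the cost of a larger constant, it can be replaced by a simple rule: use the filter of least lag among those with gain at most $2$ and output slope at most $2L$. For $t\ge4T$, this is the program
$$\text{minimize }\|k\|\quad\text{subject to}\quad\|1-Dk\|\le2,\qquad\|DKv\|_{(t-2T,t)}\le2L, \tag{14}$$
over linear differentiators with memory $2T$. It is convex, since it involves only norms of affine functions of $k$. For feasible $K$, the output $Kv$ is Lipschitz on $(t-2T,t)$, so $(Kv)(t)$ is defined by continuity.

**Theorem 4:** Let $i=n$ and $v_0\in\mathcal F_L$. Suppose that some linear differentiator $K_*$ with memory $T$ satisfies
$$L\|k_*\|+\|K_*\delta\|_{(t-3T,t)}\le r,\qquad0<r\le LT/2.$$
Then (14) is feasible. Every feasible $K$ whose objective is within $\epsilon/L$ of the infimum satisfies
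$$|(Kv)(t)-v_0^{(n)}(t)|\le6r+\epsilon .$$

**Proof:** Write $w=v_0^{(n)}$ and $K_*v=w+e_*$. Then $|e_*|\le r$ on $(t-3T,t)$. Let $h=2r/L\le T$. By (1),
$$\|B_hG_*\|\le1+2\|k_*\|/h\le2,\qquad\|DB_hK_*v\|_{(t-2T,t)}\le L+2r/h=2L.$$
So $B_hK_*$ is feasible. Its objective is $\|k_h+B_hk_*\|\le2r/L$.

Now let $K$ be as in the statement, and put $z=Kv$. On $(t-T,t)$,
$$z=G_*z+k_*\dot z=G(w+e_*)+k_*\dot z=w-k\dot w+Ge_*+k_*\dot z .$$
The last three terms are bounded by $2r+\epsilon$, $2r$ and $2r$. ∎

Neither $K_*$ nor $r$ enters (14). The proof also applies when (14) is restricted to a finite bank of filters containing $B_hK_*$. It then gives a switching law whose thresholds do not depend on the noise, which addresses the tuning difficulty raised in [1].

**Remark 3:** As in [11], the output can be made Lipschitz continuous. Let $i=n$, $\gamma\ge L$ and $t_0>0$. Let $y$ be the output of $\mathcal U$, which is locally bounded by (7). Put
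$$\ell(t)=\inf_{t_0\le s\le t}[y(s)+\gamma(t-s)],\qquad\bar y(t)=\sup_{t_0\le s\le t}[\ell(s)-\gamma(t-s)].$$
The function $\ell$ rises at rate at most $\gamma$, and hence so does $\bar y$. By its definition, $\bar y$ also falls at rate at most $\gamma$. So it is $\gamma$-Lipschitz. Since $\ell(t)\le\bar y(t)\le\sup_s[y(s)-\gamma(t-s)]$, we have
$$|\bar y(t)-v_0^{(n)}(t)|\le\sup_{t_0\le s\le t}\big[|y(s)-v_0^{(n)}(s)|-(\gamma-L)(t-s)\big].$$
For $\gamma>L$, the ultimate error on each input is therefore not increased.

## 5. Frequency analysis of the differentiator

Let $n=i=1$. Let $\mathcal H_{A,\Omega}$ consist of the restrictions of functions on $\mathbb R$ that are bounded by $A$ and have no spectrum in $(-\Omega,\Omega)$. These sets are closed by weak* compactness, so they form a noise model.

**Theorem 5:** Let $n=i=1$, $v_0\in\mathcal F_L$ and $\delta=\delta_1+\delta_2+\delta_3$. Suppose that $|\delta_1|\le\varepsilon$, that $\delta_2$ is locally integrable with period $P$ and arbitrary amplitude, and that $\delta_3$ belongs to $\mathcal H_{A,\Omega}$. After a time depending only on the positive numbers $L,\varepsilon,P,A,\Omega$, the output of $\mathcal U$ satisfies
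$$|y-\dot v_0|\le4\sqrt{2L\varepsilon}+2LP+\frac{18L}\Omega\Big(2+\ln_+\frac{A\Omega^2}L\Big). \tag{15}$$
The logarithm is necessary even if $A$ and $\Omega$ are known, since every differentiator satisfies
$$E(\mathcal D,\mathcal H_{A,\Omega})\ge\frac L{8\Omega}\Big(\ln\frac{A\Omega^2}L-2\Big). \tag{16}$$

**Proof:** Take $K=DB_{h_1}B_PB_h^N$, where
$$h_1=\sqrt{2\varepsilon/L},\qquad h=e\pi/\Omega,\qquad N=1+\lceil\ln_+(A\Omega^2/L)\rceil .$$
By (1), we have $2L\|k\|\le L(h_1+P+Nh)$ and $|K\delta_1|\le2\varepsilon/h_1$. Also $K\delta_2=0$.

By Lemma 1(c), each factor $B_h$ reduces the amplitude of $\delta_3$ by at least the factor $e$. Hence $|K\delta_3|\le2Ae^{1-N}/h\le2L/(e\pi\Omega)$. For large $t$, the cost (5) is therefore at most
$$2\sqrt{2L\varepsilon}+LP+\frac{9L}\Omega\Big(2+\ln_+\frac{A\Omega^2}L\Big),$$
and Theorem 1 gives (15).

For (16), let $r>E^*(\mathcal H_{A,\Omega})$, and take $K$ from Lemma 3(a). Its transfer function is $s(1-s\hat k(s))$, where $\hat k$ is the Laplace transform of $k$. Put $\tau=r/(2L)\ge\|k\|$ and
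$$H(s)=\frac{1-s\hat k(s)}{\sqrt2\,(1+\tau s)} .$$
Then $|H|\le1$ on the right half-plane, and $|H(s_0)|\ge1/(3\sqrt2)$ at $s_0=1/(2\tau)$. Testing $K$ on sinusoids of amplitude $A$ gives $|H(\iota\omega)|\le r/(A\Omega)$ for $|\omega|\ge\Omega$.

Put $x=r\Omega/L$. The harmonic measure of these frequencies at $s_0$ is
$$\frac2\pi\arctan\frac1x\ge\frac2{\pi(1+x)}.$$
The Poisson inequality for $\ln|H|$ now gives
$$\ln\frac{A\Omega}r\le\frac\pi2\ln(3\sqrt2)\,(1+x)\le3(1+x).$$
Hence $\ln(A\Omega^2/L)\le\ln x+3(1+x)\le2+4x$. Let $r$ decrease to $E^*(\mathcal H_{A,\Omega})$ and apply Lemma 3(b). ∎

For large $A\Omega^2/L$, the differentiator thus matches a linear filter whose order grows like $\ln(A\Omega^2/L)$, although it is given neither $A$ nor $\Omega$.

## 6. Conclusion

Exactness can be combined with the noise rejection of all linear differentiators, up to a constant factor, when the Lipschitz constant of the $n$th derivative is known. Over closed, convex, symmetric, shift-invariant noise models, not knowing the model costs exactly a factor of two in the $n$th derivative, relative to the best exact design. For lower derivatives, the cost grows exponentially with the distance from the highest one. The exact base of this exponential, and the best constant relative to differentiators that need not be exact, are not determined here.
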